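# What Straightness Buys: The Optimal Lipschitz-Free Inversion Rate for Continuous Rectified Flow Samplers with Distinct Interior Query Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast inversion of rectified flow relies on trajectories being nearly straight, yet its error bounds also depend on the Lipschitz constant of the whole velocity field. We determine how much accuracy straightness provides by itself. We consider the exact flow of arbitrary compactly supported data, stopped at a positive noise level. We compare the true noise of an image with the noise from which a sampler, given the data mean and $N$ evaluations, reproduces that image. Their distance must be at most $E$ times the size of derivatives $2,\dots,p+1$ of that image's trajectory, with $E$ independent of the data.

For every integer $p\ge2$, we construct an explicit sampler with $E=O(N^{-2(p+1)/3})$. We prove a matching lower bound in dimension at least $8N^2$. It covers every deterministic sampler, nonlinear and adaptive ones included, whose rules are continuous and whose query times are distinct and bounded away from the endpoints. In this class, the second order of FireFlow's reuse rule is the last order at which the classical rate $N^{-p}$ survives. Each further derivative is worth exactly two thirds of an order.

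## 1. Introduction

Editing a real image with a rectified flow starts from a noise vector that reproduces the image. This vector should also be close to the noise that the continuous flow assigns to the image. Otherwise it merely compensates for the errors of the sampler.

FireFlow (Deng et al., 2024) argues that nearly constant velocities make accurate inversion cheap. It reuses the previous midpoint velocity and reaches second order with one evaluation per step. Its analysis, however, needs derivative bounds on the field around the trajectory. Later bounds that display the curvature of the trajectory still contain a factor $e^L$, where $L$ is the Lipschitz constant of the field (Dao et al., 2026). For multimodal data, $L$ can be enormous even when the trajectory of interest is almost a line.

Two questions follow. Does straightness alone guarantee accurate inversion? If so, what is the best trade-off between accuracy and evaluations?

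We answer both for the exact flow of compactly supported data. Theorem 4.1 gives an invertible explicit sampler with rate $N^{-2(p+1)/3}$ and a constant that depends only on $p$. Our main result, Theorem 5.1, shows that this exponent is optimal in dimension $d\ge8N^2$ among all continuous deterministic samplers with distinct query times bounded away from the endpoints.

Classical order barriers usually concern one family of linear formulas. This one also covers continuous limiters, step-size rules and learned updates, with unlimited memory. Its hard instances are rectified flows of actual data distributions. Table 1 compares the guarantees.

**Table 1.** Error bounds with $N$ evaluations. The three results bound different quantities.

| Result | Quantity | Rate | Dependence on the field | Matching lower bound |
|---|---|---|---|---|
| Deng et al., Thm. 4.2 | global error | $N^{-2}$ | derivative bounds | not given |
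| Dao et al., Prop. 1 | Euler round trip | $N^{-1}$ | $(e^L-1)/L$ | not given |
| This paper | error of the exact preimage | $N^{-2(p+1)/3}$ | one trajectory only | Theorem 5.1 |

## 2. Preliminaries and related works

### 2.1 Rectified Flow

Let $X\sim\pi$ have compact support in $\mathbb R^d$, and let $Z$ be an independent standard Gaussian. Rectified flow (Liu et al., 2023) follows the velocity
$$v(x,t)=\mathbb E[Z-X\mid(1-t)X+tZ=x].$$
In the variables $\lambda=(1-t)/t$ and $y=x/t$, its ODE is
$$y'(\lambda)=m_\lambda(y(\lambda)),\qquad m_\lambda(y)=\frac{\int x\,e^{\lambda\langle x,y\rangle-\lambda^2|x|^2/2}\,d\pi(x)}{\int e^{\lambda\langle x,y\rangle-\lambda^2|x|^2/2}\,d\pi(x)}.\tag{1}$$
Evaluating the denoiser $m_\lambda$ is equivalent to evaluating $v$.

We stop at a positive noise level, which becomes $\lambda=1$ after rescaling the data. Thus $y(0)$ is the noise and $y(1)$ is the image. The value $m_0\equiv\mu:=\mathbb EX$ is constant. The Jacobian of $m_\lambda$ is $\lambda$ times a covariance matrix, so $m_\lambda$ is monotone:
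$$\langle m_\lambda(y)-m_\lambda(\tilde y),\,y-\tilde y\rangle\ge0.\tag{2}$$

A trajectory has constant velocity in $t$ exactly when $y''=0$. We measure its departure from straightness by
$$\|y\|_p^2=\sum_{j=2}^{p+1}\int_0^1|y^{(j)}(\lambda)|^2\,d\lambda.$$
Throughout, $p\ge2$ is an integer, and $c,C>0$ denote constants that depend only on $p$.

### 2.2 Inversion

RF-Solver (Wang et al., 2024) and FireFlow reduce inversion error through higher order. EDICT (Wallace et al., 2023) and Rex (Blasingame and Liu, 2025) obtain exact reversal with an auxiliary state. Barancikova et al. (2026) study nearly reversible solvers and the effect of trajectory regularity.

Hong et al. (2024) solve for the preimage of a given sampler, which is the notion of inversion used here. For the exact denoiser, an Euler step is known to be globally invertible, and its inversion is a convex program (Verbii, 2026; *Off-Support Geometry*, 2026).

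### 2.3 Order Barriers

Error bounds that depend on the solution and not on the stiffness are the subject of B-convergence for implicit methods (Frank et al., 1981; Hundsdorfer and Steininger, 1991). We apply this viewpoint to the inverse of an explicit sampler. Our energy estimate follows the idea of algebraic stability (Burrage and Butcher, 1979).

The closest earlier barriers are those of Dahlquist (1963) and Jeltsch and Nevanlinna (1982), which concern linear formulas. Our lower bound borrows two tools from optimization: duality for worst-case instances (Drori and Teboulle, 2014) and resisting oracles (Nemirovski and Yudin, 1983).

## 3. Motivation

Proposition 3.1 of Deng et al. states that reconstruction shrinks an inversion error by $e^{-LT}$. This fails already for the zero field, and Grönwall's inequality only gives $e^{LT}$. A useful statement does hold in the opposite direction. By (2), any two trajectories satisfy
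$$|y(0)-\tilde y(0)|\le|y(1)-\tilde y(1)|.$$
Errors measured in noise space therefore need not be amplified. This suggests looking there for a bound without $L$.

**Definition 3.1.** An *admissible $N$-evaluation sampler* receives $z\in\mathbb R^d$ and $\mu$. For $j=1,\dots,N$ it chooses $(\lambda_j,Y_j)$ and receives $M_j=m_{\lambda_j}(Y_j)$. It then outputs $S(z)$. We require:

1. Each query and the output are continuous functions of $z$, $\mu$ and the earlier answers, defined for all values of these vectors.
2. The times $\lambda_j$ are always pairwise distinct and lie in $[\delta,1-\delta]$, where $\delta>0$ may depend on the sampler.

The times may come in any order. The free value $\mu$ accounts for the usual first evaluation at pure noise. Euler, the midpoint method, FireFlow and explicit multistep methods are all admissible.

**Definition 3.2.** The *inversion constant* $E_p(S)\in[0,\infty]$ is the infimum of all $E$ such that
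$$S(z)=y(1)\quad\Longrightarrow\quad|z-y(0)|\le E\,\|y\|_p$$
for every compactly supported $\pi$, every trajectory $y$ of (1), and every $z$.

**Implication.** $E_p$ is also a backward error for sampling: the output $S(z)$ is the exact image of a noise vector within $E_p\|y\|_p$ of $z$. If constants may depend on $L$, Adams methods of order $p$ give the familiar rate $N^{-p}$. We ask how much of that rate remains without $L$.

## 4. Method

**A Reuse Filter:** Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\varphi'>0$ on $(0,1)$. Put $h=1/N$ and $s_n=(n+\frac12)h$. Define the monotone maps
$$f_n(Y)=h\varphi'(s_n)\big(m_{\varphi(s_n)}(Y+\varphi(s_n)\mu)-\mu\big).$$
Let $a(\zeta)=\sum_{j\ge1}a_j\zeta^j$ be a polynomial. Set $X_0=z$ and $u_n=0$ for $n<0$. For $n=0,\dots,N-1$ compute
$$Y_n=X_n+\sum_{j\ge1}a_ju_{n-j},\qquad u_n=f_n(Y_n),\qquad X_{n+1}=X_n+u_n,\tag{3}$$
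and return $S(z)=X_N+\mu$. This sampler is admissible. The choice $a(\zeta)=\zeta/2$ is FireFlow's reuse rule, applied to (1) after centering and a change of time.

**Higher Order:** The filter that would predict midpoints exactly is
$$a_*(\zeta)=-\frac1{\log\zeta}-\frac{\zeta}{1-\zeta}.$$
It is analytic near $\zeta=1$, with $a_*(1)=\frac12$. Let $q$ be the Taylor polynomial of degree $p-2$ of $a_*(\zeta)-\zeta/2$ at $1$. We apply this correction only at low frequencies:
$$a(\zeta)=\frac\zeta2+q(\zeta)\Big[1-\big(1-H(\zeta)^3\big)^{p-2}\Big],\qquad H(\zeta)=\frac1k\sum_{j=1}^k\zeta^j,\qquad k=\lceil\Gamma N^{1/3}\rceil.\tag{4}$$
Here $\Gamma$ is a large constant depending only on $p$. For $p=2$ the correction vanishes.

**Theorem 4.1.** *For all $N,d\ge1$ and every compactly supported $\pi$, the sampler (3)–(4) is a bijection of $\mathbb R^d$ with a $2$-Lipschitz inverse. Moreover,*
$$E_p(S)\le CN^{-2(p+1)/3}.$$
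*Consequently, every $z$ and every trajectory $y$ satisfy*
$$|z-y(0)|\le2\,|S(z)-y(1)|+CN^{-2(p+1)/3}\|y\|_p.$$

Thus the reconstruction error and the straightness of one trajectory together bound the inversion error. There is no restriction on the step size.

**Computing the Preimage:** Finding $S^{-1}(x)$ takes further evaluations, and our bound on their number does involve $L$.

**Proposition 4.2.** *Let $L$ be a Lipschitz constant of all the $m_\lambda$, $0\le\lambda\le1$. The stages $Y_n$ of the run with output $x$ can be computed by an iteration with contraction factor $(1+c/(1+L))^{-1}$. Each iteration uses $N$ evaluations, which can run in parallel.*

## 5. Optimality

**Theorem 5.1.** *Let $N\ge1$ and $d\ge8N^2$. Every admissible $N$-evaluation sampler on $\mathbb R^d$ satisfies*
$$E_p(S)\ge cN^{-2(p+1)/3}.$$
*More precisely, for every prescribed $z$ there is a compactly supported data distribution whose trajectory ending at $S(z)$ satisfies $|z-y(0)|>cN^{-2(p+1)/3}\|y\|_p$. The constant $c$ does not depend on $\delta$.*

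The optimal exponents for $p=2,3,4,5$ are therefore $2,\frac83,\frac{10}3,4$. The proof has three parts.

**An Inequality for Atomic Measures:** Call a smooth function on $[0,1]$ a *test curve* if it is constant near $0$.

**Proposition 5.2.** *Let $\lambda_1,\dots,\lambda_N\in(0,1)$, not necessarily distinct or ordered, and let $w_1,\dots,w_N\ge0$ and $E>0$. Suppose every scalar test curve $y$ satisfies*
$$y(0)^2+\sum_jw_j(y^2)'(\lambda_j)\le E^2\|y\|_p^2\quad\text{if }y(1)=0,\tag{I}$$
$$\sum_{j<i}w_j(y^2)'(\lambda_j)\le E^2\|y\|_p^2\quad\text{if }w_i>0\text{ and }y(\lambda_i)=0.\tag{II}$$
*Then $E\ge c_*N^{-2(p+1)/3}$, where $c_*>0$ depends only on $p$.*

Condition (II) expresses explicitness. A trajectory can make an excursion in a direction the sampler has not seen, and return to the query point at the moment that direction is revealed.

**From Linear to Arbitrary Samplers:** Duality turns Proposition 5.2 into a hard instance for each linear output rule. These instances work wherever the sampler queries within the directions it has seen. Brouwer's theorem then finds an instance on which a given nonlinear sampler acts as the very linear rule that the instance defeats.

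**Proposition 5.3.** *Fix an admissible sampler, $d\ge8N^2$, $z\in\mathbb R^d$ and $0<E<c_*N^{-2(p+1)/3}$. There are answers $M_1,\dots,M_N$ and a test curve $y$ in $\mathbb R^d$ with the following properties. Given $z$, $\mu=0$ and these answers, the sampler makes queries $(\lambda_j,Y_j)$ and outputs $y(1)$. Also $|z-y(0)|>E\|y\|_p$, and*
$$\langle y'(\lambda_j)-M_j,\ y(\lambda_j)-Y_j\rangle>0\qquad(1\le j\le N).\tag{5}$$
*The curve and all the $Y_j,M_j$ lie in one linear hyperplane.*

**From Answers to Data:** It remains to show that such answers come from a rectified flow.

**Proposition 5.4.** *Let $\lambda_1,\dots,\lambda_N\in(0,1)$ be distinct. Let a test curve $y$ and vectors $Y_j,M_j$ lie in a linear hyperplane of $\mathbb R^d$ and satisfy (5). Then there is a sequence of compactly supported laws with mean zero and $m_{\lambda_j}(Y_j)=M_j$ for all $j$, whose trajectories ending at $y(1)$ converge to $y$ in $C^{p+1}[0,1]$.*

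Theorem 5.1 follows by taking $E=\frac12c_*N^{-2(p+1)/3}$ in Proposition 5.3. On each law from Proposition 5.4, the sampler receives exactly the prescribed answers and outputs $y(1)$. The strict inequality $|z-y(0)|>E\|y\|_p$ then holds for the true trajectory far enough along the sequence.

## 6. Conclusion

For exact rectified flows, the straightness of a single trajectory suffices to control its inversion, however stiff the surrounding field is. Among admissible samplers in high dimension, the optimal rate is $N^{-2(p+1)/3}$. FireFlow's reuse rule, in the coordinates of Section 4, attains it for $p=2$, and a longer linear filter attains it for every $p$. Within this class, nonlinearity and adaptivity can improve only the constant. Appendix B discusses the limitations.

## A. Technical Proofs

### A.1 Proof of Theorem 4.1

**Step 1: an energy inequality.** Put $\varepsilon=1/(\Gamma^2N)$ and $\rho=1+\varepsilon$. Let $X_0,u_0,\dots,u_{N-1}$ be arbitrary vectors, and define $X_n,Y_n$ by the linear relations in (3). We claim that, for large $\Gamma$,
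$$2\sum_{n=0}^{N-1}\rho^{2n}\langle u_n,Y_n\rangle\le2|X_N|^2-\frac12|X_0|^2-\frac\varepsilon2\sum_{n=1}^{N-1}|X_n|^2.\tag{6}$$
In this step, constants do not depend on $\Gamma$.

Use $2\langle u_n,X_n\rangle=|X_{n+1}|^2-|X_n|^2-|u_n|^2$ and Parseval's identity. The left side of (6) equals
$$\rho^{2N-2}|X_N|^2-|X_0|^2-(1-\rho^{-2})\sum_{n=1}^{N-1}\rho^{2n}|X_n|^2+\mathcal R.$$
Here $\mathcal R$ is the mean over $|\zeta|=\rho$ of $(2\operatorname{Re}a(\zeta)-1)|\hat u(\zeta)|^2$, where
$$\hat u(\zeta)=\sum_nu_n\zeta^n=X_N\zeta^{N-1}-X_0+(\zeta^{-1}-1)\sum_{n=1}^{N-1}X_n\zeta^n.$$

For $\Gamma\ge2$ we have $\varepsilon\le1/k$. Hence, on $1\le|\zeta|\le\rho$,
$$|H|\le C\min\{1,(k|1-\zeta|)^{-1}\},\qquad|a-\zeta/2|\le C|1-\zeta|\,|H|^3.$$
On $|\zeta|=\rho$ we also have $\operatorname{Re}\zeta-1=\frac12(\rho^2-1-|1-\zeta|^2)$. So $\eta=(2\operatorname{Re}a-1)_+$ satisfies
$$\eta\le C(\varepsilon+k^{-1})\le C/\Gamma,\qquad\eta\,|1-\zeta|^2\le C(\varepsilon^2+k^{-3})\le C\varepsilon/\Gamma.$$
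Therefore
$$\mathcal R\le\frac C\Gamma\Big(\rho^{2N-2}|X_N|^2+|X_0|^2+\varepsilon\sum_{n=1}^{N-1}\rho^{2n}|X_n|^2\Big).$$
Since $1-\rho^{-2}\ge\varepsilon$ and $\rho^{2N}\le e^{2/\Gamma^2}$, this proves (6). We now fix $\Gamma$.

**Step 2: invertibility.** Apply (6) to the difference of two runs. Its left side is nonnegative by (2), so $|z-\tilde z|\le2|S(z)-S(\tilde z)|$. The map $S-\mathrm{id}$ is continuous and bounded, so Brouwer's theorem shows that $S$ is onto.

**Step 3: consistency.** Given a trajectory $y$, set $x(s)=y(\varphi(s))-\varphi(s)\mu$. Its derivative is smooth and supported in $[0,1]$. The chain rule, the one-dimensional Sobolev inequality and $y'(0)=\mu$ give $\|x^{(p+1)}\|_{L^2}\le C\|y\|_p$.

For $n\in\mathbb Z$ define
$$\bar u_n=hx'(s_n),\qquad\bar X_n=y(0)+\sum_{j<n}\bar u_j,\qquad\bar Y_n=\bar X_n+\sum_{j\ge1}a_j\bar u_{n-j},\qquad d_n=\bar Y_n-x(s_n).$$
Then $\bar u_n=f_n(x(s_n))$ for $0\le n<N$.

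The difference $d_n-d_{n-1}$ is the value at $s_n$ of the function with Fourier transform $h\sigma(h\omega)\widehat{x'}(\omega)$, where
$$\sigma(\theta)=\zeta+(1-\zeta)a(\zeta)-\frac{1-\zeta}{i\theta},\qquad\zeta=e^{-i\theta}.$$
We have $|\sigma|\le C$ everywhere. For $|\theta|<\pi$ we have $\sigma=(1-\zeta)(a-a_*)$ and $|1-H^3|\le Ck|\theta|$. So (4) gives $|\sigma(\theta)|\le Ck^{p-2}|\theta|^p$ there. It follows that
$$\sup_{0<|\theta|<\pi}\ \sum_{l\in\mathbb Z}\frac{|\sigma(\theta+2\pi l)|^2}{|\theta+2\pi l|^{2p}}\le Ck^{2p-4}.$$
Poisson summation, Parseval's identity and Cauchy–Schwarz now yield
$$N\sum_n|d_n-d_{n-1}|^2\le C\Delta^2,\qquad\Delta:=k^{p-2}N^{-p}\|y\|_p.$$
We have $d_n=0$ for $n<0$, and $d_n=\bar X_N-x(1)$ for $n\ge N+\deg a$. Since $\deg a\le CN$, also $\sup_n|d_n|\le C\Delta$.

**Step 4: the error.** Suppose $S(z)=y(1)$, and put $e_n=X_n-\bar X_n$. Then $e_0=z-y(0)$ and $|e_N|\le C\Delta$. Monotonicity of $f_n$ gives
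$$\langle e_{n+1}-e_n,\ Y_n-\bar Y_n+d_n\rangle\ge0.$$
Combine this with (6) and sum by parts:
$$\begin{aligned}\frac12|e_0|^2+\frac\varepsilon2\sum_{n=1}^{N-1}|e_n|^2&\le2|e_N|^2+2\sum_{n=0}^{N-1}\langle e_{n+1}-e_n,\rho^{2n}d_n\rangle\\&\le C\Delta\Big(\Delta+|e_0|+\Big(\frac1N\sum_{n=1}^{N-1}|e_n|^2\Big)^{1/2}\Big).\end{aligned}$$
Hence $|e_0|\le C\Delta\le CN^{-2(p+1)/3}\|y\|_p$. The last assertion of the theorem follows from Step 2 by comparing $z$ with $S^{-1}(y(1))$. ∎

### A.2 Proof of Proposition 4.2

Use the inner product with weights $\rho^{2n}$, which are bounded above and below by constants. Define
$$(Tu)_n=\sum_{j\ge n}u_j-\sum_{j\ge1}a_ju_{n-j}.$$
If $X_N=0$, then $Y=-Tu$. Since $|a|\le C$ on the unit circle, (6) gives
$$\langle u,Tu\rangle\ge\frac cN\sum_{n<N}|X_n|^2\ge\frac{c}N\|Tu\|^2.$$
Thus $T$ is invertible, and $T^{-1}$ is strongly monotone with constant $c/N$.

Write $V_n=Y_n-(x-\mu)$ and $F(V)_n=f_n(V_n+x-\mu)$. The run with output $x$ solves $T^{-1}V+F(V)=0$. Apply forward–backward splitting (Lions and Mercier, 1979):
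$$V\leftarrow(I+\beta T^{-1})^{-1}(V-\beta F(V)),\qquad\beta=\frac N{(1+L)\|\varphi'\|_\infty}.$$
Each $\beta\nabla f_n$ is symmetric with spectrum in $[0,1]$, so $I-\beta F$ is nonexpansive. The resolvent has norm at most $(1+c\beta/N)^{-1}$. Finally, $S^{-1}(x)=x-\mu-\sum_nF(V)_n$ at the fixed point. ∎

### A.3 Proof of Proposition 5.2

Discard the indices with $w_j=0$, call the remaining ones *nodes*, and let $w=\sum_jw_j\delta_{\lambda_j}$. We may assume that $E$ is below a small constant.

**Step 1: choosing a window.** Apply (I) to a curve that decreases from $1$ to $0$ on $[\frac14,\frac12]$. This gives $w([\frac14,\frac12])\ge c$.

The masses $W_l=w([\frac14,1-2^{-l}])$ are bounded in $l$. So there is a first $l\ge1$ with $W_{l+1}\le2^{4p+2}W_l$. Put $W=W_l$, $t_0=1-2^{-l}$ and $\ell=2^{-l-1}/10$, and write $J_{u,v}=[t_0+u\ell,t_0+v\ell]$. Then
$$W\ell^{4p+2}\ge c,\qquad w(J_{0,10})\le CW.\tag{7}$$
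For a small constant $\vartheta\in(0,1]$, fixed at the end, set
$$r=\vartheta\ell^2N^{-2/3}\le\ell/40,\qquad\alpha=E^2r^{-2p-1}.$$
It suffices to prove
$$\alpha\ge cWN^{-2/3},\tag{8}$$
because (7) then gives $E^2\ge cN^{-(4p+4)/3}$. We may therefore assume $\alpha\le c_1W$, with $c_1$ as small as needed. The constants in Steps 2–5 do not depend on $\vartheta$.

**Step 2: nodes taken out of order.** Call node $i$ *early* if $\lambda_j\le\lambda_i-r$ for some node $j>i$. Otherwise call it *timely*.

Consider the early nodes in $[t,t+r/2]\subset J_{0,10}$. Let $j$ be the largest index that witnesses one of them. They all precede $j$, and $\lambda_j\le t-r/2$. Choose a nondecreasing $y$ that vanishes on $[0,t-r/2]$, has $(y^2)'\ge1/r$ on $[t,t+r/2]$, and has $\|y\|_p^2\le Cr^{-2p-1}$. Condition (II) at $j$ bounds their weight by $C\alpha r$. Hence
$$\text{the early nodes in any subinterval of }J_{0,10}\text{ of length }r\text{ have weight at most }C\alpha r.\tag{9}$$

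Fix a nondecreasing test curve $y_0$ that vanishes near $0$, has $(y_0^2)'\ge c$ on $[\frac14,t_0]$, equals $1$ on $[t_0+\ell,1]$, and has $\|y_0\|_p^2\le C\ell^{-2p-1}$. Then $\int(y_0^2)'\,dw\ge cW$.

Every subinterval of $J_{1,10}$ of length $r$ contains a timely node. Otherwise, follow $y_0$ up to that interval and decrease to zero across it. Then (I) and (9) give $cW\le C\alpha$, which is false for small $c_1$.

**Step 3: a function that is almost nonnegative at timely nodes.** Fix a smooth $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$\kappa(s)=s^2\chi(s/r)^2,\qquad P(t)=\sum_{\lambda_j<t}w_j\kappa'(t-\lambda_j).$$
Let $i$ be a timely node with $t=\lambda_i\in J_{1,9}$. Set $y(\lambda)=(\lambda-t)\chi((t-\lambda)/r)$ for $\lambda\le t$. Continue $y$ smoothly as a nondecreasing function that is constant after $t+r$, with $\|y\|_p^2\le Cr^{1-2p}$.

The left side of (II) is at least $-P(t)$. Indeed, nodes to the right of $t$ contribute nonnegative terms. Any node $j>i$ to the left of $t$ has $t-\lambda_j<r$, so its missing term $-w_j\kappa'(t-\lambda_j)$ is negative. Thus
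$$P(t)\ge-C\alpha r^2\quad\text{at the timely nodes in }J_{1,9}.\tag{10}$$

**Step 4: concavity between timely nodes.** The function $P$ is continuous. As a distribution,
$$P''=2w+Q,\qquad Q(t)=\sum_{\lambda_j<t}w_j\kappa'''(t-\lambda_j).$$
Let $K_t(\lambda)=\frac12\kappa''(t-\lambda)$ for $\lambda\le t$, and $K_t(\lambda)=1$ for $\lambda>t$. This function is smooth and vanishes for $\lambda\le t-2r$. Its absolute value is at most a constant $A$.

Fix a smooth $\beta\ge0$ supported in $[-3,1]$ and equal to $1$ on $[-2,0]$. Put $B_t(\lambda)=A\beta((\lambda-t)/r)^2$. For $t\in J_{2,8}$, consider
$$F=y_0^2+B_t-K_t.$$
It equals $y_0^2$ up to $t-3r$, is at least $1$ on $[t_0+\ell,t]$, and equals $B_t$ from $t-r$ on. So $\sqrt F$ is a test curve that vanishes at $1$, and $\|\sqrt F\|_p^2\le Cr^{-2p-1}$.

Apply (I) to $\sqrt{B_t}$ and to $\sqrt F$. With $e(t)=C\alpha-\int B_t'\,dw$ and $C$ large enough, we obtain
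$$e\ge0\ \text{ on }J_{1,9},\qquad Q\le-cW+2e\ \text{ on }J_{2,8}.$$

Take a cutoff $0\le\psi_1\le1$ supported in $J_{1,9}$, equal to $1$ on $J_{2,8}$, with $|\psi_1'|\le C/\ell$. Integration by parts gives
$$\Big|\int\psi_1(t)B_t'(\lambda)\,dt\Big|=\Big|\int\psi_1'(t)B_t(\lambda)\,dt\Big|\le\frac{Cr}\ell\,\mathbf 1_{J_{0,10}}(\lambda).$$
By (7), $\int_{J_{2,8}}e\le C(\alpha\ell+Wr/\ell)$. By (9), the early nodes in $J_{2,8}$ have total weight at most $C\alpha\ell$. Therefore, on $J_{2,8}$ with the locations of timely nodes removed,
$$P''\le-cW\,dt+\nu,\tag{11}$$
where $\nu$ is a nonnegative measure of mass at most $C(\alpha\ell+Wr/\ell)$.

**Step 5: averaging.** Let $s<s'$ be consecutive locations of timely nodes in $J_{2,8}$. Then $s'-s\le r$. By (10), (11) and the Green function of the interval,
$$P(t)\ge-C\alpha r^2+cW(t-s)(s'-t)-r\,\nu((s,s'))\qquad(s\le t\le s').$$

Take a cutoff $0\le\psi\le1$ supported in $J_{3,7}$, equal to $1$ on $J_{4,6}$, with $|\psi'|\le C/\ell$. At most $N$ gaps lie inside $J_{4,6}$, and their total length is at least $\ell$. The cubes of their lengths thus sum to at least $\ell^3/N^2$. Hence
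$$\int\psi P\ge cW\ell^3N^{-2}-C\alpha r^2\ell-CWr^3/\ell.$$
On the other hand, $\kappa(0)=0$, so integration by parts and (7) give
$$\int\psi P=-\sum_jw_j\int_0^{2r}\psi'(\lambda_j+s)\kappa(s)\,ds\le CWr^3/\ell.$$
Now $r^3/\ell\le\vartheta^3\ell^3N^{-2}$. For small $\vartheta$ we conclude that $\alpha r^2\ge cW\ell^2N^{-2}$, which implies (8). ∎

### A.4 Proof of Proposition 5.3

Let $\Theta=[\delta,1-\delta]^N\times\mathbb R^N$. A point $\theta=(\lambda,b)\in\Theta$ represents query times and linear output weights. The times in $\theta$ may coincide.

A *probe* at $\theta$ consists of an index $i\in\{1,\dots,N+1\}$, a scalar test curve $x$, and a vector $\xi\in\mathbb R^N$ such that
$$\xi_j=0\ \ (j<i),\qquad\xi_j=x'(\lambda_j)\ \ (j>i),\qquad x(1)=b\cdot\xi.$$
Its *scores* are
$$q_0=x(0)^2-E^2\|x\|_p^2,\qquad q_j=2\big(x'(\lambda_j)-\xi_j\big)x(\lambda_j)\quad(1\le j\le N).$$
Every probe satisfies
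$$\big(x'(\lambda_j)-\xi_j\big)\xi_l=0\qquad(l<j).\tag{12}$$
Indeed, the first factor vanishes if $j>i$, and the second vanishes if $j\le i$.

A finite family of probes *wins* if all $N+1$ summed scores are positive. Its *Gram matrix* is $\sum\xi\xi^{\mathsf T}$. Multiplying a probe by $\sqrt s$ multiplies its scores and its Gram contribution by $s$.

Fix a test curve $\bar x$ with $\bar x(1)=0$ and $(\bar x^2)'\ge1$ on $[\delta,1-\delta]$. Then $(N+1,\bar x,0)$ is a probe at every $\theta$, with $q_j\ge1$ for all $j\ge1$. Below, $\mathbf e_j$ denotes a coordinate vector.

**Step 1: every $\theta$ has a winning family.** Suppose not. Then the convex cone of summed score vectors misses the open positive orthant. By separation, there is a nonzero $(w_0,\dots,w_N)\ge0$ with $\sum_{j=0}^Nw_jq_j\le0$ for every probe. The probe built from $\bar x$ forces $w_0>0$, so we may take $w_0=1$. Probes with index $N+1$ now give (I).

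If $w_i>0$, then $b_i\ne0$. To see this, suppose $b_i=0$. Choose $x$ with $x'=0$ at all the $\lambda_j$, with $x(\lambda_i)=-1$ and with $x(1)=0$. Then $(i,x,s\mathbf e_i)$ is a probe for every $s$. It has $q_i=2s$, and its other scores do not depend on $s$. Letting $s\to\infty$ gives a contradiction.

So if $w_i>0$ and $x(\lambda_i)=0$, we can choose $\xi_i$ to complete $x$ to a probe with index $i$. This probe has $q_j=(x^2)'(\lambda_j)$ for $1\le j<i$, and $q_j=0$ for $j\ge i$. That gives (II). Proposition 5.2 now contradicts the choice of $E$.

**Step 2: a continuous choice of Gram matrix.** Fix a winning family at $\theta$. Add small multiples of the probes $(j,\ x\equiv b_j,\ \mathbf e_j)$, $1\le j\le N$. The family still wins, and its Gram matrix is now positive definite.

This family extends continuously to nearby parameters. In each probe, keep $\xi_i$, update $\xi_j=x'(\lambda_j)$ for $j>i$, and add a constant to $x$ to restore $x(1)=b\cdot\xi$. Winning and positive definiteness persist in a bounded neighborhood of $\theta$.

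For large $|b|$, use instead the probes $(j,\ x\equiv b_j,\ \mathbf e_j)$ together with $(N+1,\sqrt{2|b|+1}\,\bar x,0)$. Their Gram matrix is $I$, and their summed scores satisfy
$$q_j\ge-2b_j+2|b|+1>0,\qquad q_0\ge|b|^2-E^2(2|b|+1)\|\bar x\|_p^2.$$
They win whenever $|b|>R$, for some $R$ independent of $\lambda$.

Cover $\{|b|\le R\}$ by finitely many of the bounded neighborhoods, and add the open set $\{|b|>R\}$. Combine the corresponding families, scaled by the square roots of a subordinate partition of unity. We obtain a continuous, positive definite $G(\theta)$ that is the Gram matrix of a winning family at $\theta$. It equals $I$ outside a compact set, so $G$ and $G^{-1}$ are bounded on $\Theta$.

**Step 3: a fixed point.** Let $G(\theta)=DD^{\mathsf T}$ be the Cholesky factorization, with $D$ lower triangular. Given orthonormal vectors $v_1,\dots,v_N\in\mathbb R^d$, feed the sampler $z$, $\mu=0$ and the answers
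$$M_j=\sum_{l\le j}D_{jl}v_l.$$
These answers have Gram matrix $G(\theta)$. Let $(\tilde\lambda_j,Y_j)$ be the resulting queries and $S$ the output. Put
$$\tilde b=G(\theta)^{-1}\big(\langle S-z,M_j\rangle\big)_{j\le N}.$$
By continuity of the sampler, $|\tilde b|\le R'$ for some $R'>0$ independent of $\theta$ and of the $v_l$. Let $\Theta'=\Theta\cap\{|b|\le R'\}$. This is a compact convex subset of $\mathbb R^{2N}$.

Fix $\eta>0$. We choose the orthonormal vectors $v_i(\theta)$ successively and continuously on $\Theta'$, so that
$$|\langle v_i,Y_j-z\rangle|\le\eta\qquad(j\le i).\tag{13}$$
At stage $i$, the $2i-1$ vectors $v_1,\dots,v_{i-1},Y_1-z,\dots,Y_i-z$ are already continuous functions of $\theta$. The rank-deficient $d\times(2i-1)$ matrices have codimension $d-2i+2>2N$. By general position, our tuple is therefore a uniform limit of smooth tuples that have full rank everywhere on $\Theta'$.

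The orthogonal complements of such a tuple form a vector bundle over the contractible set $\Theta'$. This bundle is trivial, so it has a continuous unit section. Project that section orthogonally to $v_1,\dots,v_{i-1}$ and normalize it. For a close enough approximation, the result satisfies (13).

With these choices, $\theta\mapsto(\tilde\lambda,\tilde b)$ maps $\Theta'$ continuously into itself. By Brouwer's theorem it has a fixed point. Let $\eta\to0$, and pass to a subsequence along which the fixed points and their frames converge. By continuity of $G$ and of the sampler, the limit satisfies
$$\tilde\lambda=\lambda,\qquad\tilde b=b,\qquad\langle v_i,Y_j-z\rangle=0\quad(j\le i).\tag{14}$$

**Step 4: the curve.** Take a winning family at this $\theta$ with Gram matrix $G(\theta)$. By Carathéodory's theorem for cones, we can keep its scores and its Gram matrix while using only
$$n\le\tfrac12N(N+1)+N+1\le3N^2$$
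probes. Stack them into a curve $\mathbf x:[0,1]\to\mathbb R^n$ and vectors $\boldsymbol\xi_1,\dots,\boldsymbol\xi_N\in\mathbb R^n$.

The $\boldsymbol\xi_j$ and the $M_j$ have the same Gram matrix. Since $d\ge n+N+1$, there is a linear isometry $U:\mathbb R^n\to\mathbb R^d$ with two properties. It satisfies $U\boldsymbol\xi_j=M_j$. It also maps the orthogonal complement of the $\boldsymbol\xi_j$ to a subspace orthogonal to $S-z$ and to every $Y_j-z$. By (14),
$$U^{\mathsf T}(Y_j-z)\in\operatorname{span}\{\boldsymbol\xi_l:l<j\},\qquad U^{\mathsf T}(S-z)=\sum_jb_j\boldsymbol\xi_j=\mathbf x(1).$$

Define
$$y=z+U\mathbf x+(I-UU^{\mathsf T})(S-z).$$
Then $y(1)=S$. Positivity of the summed score $q_0$ gives
$$|y(0)-z|\ge|\mathbf x(0)|>E\|\mathbf x\|_p=E\|y\|_p.$$
By (12), $\mathbf x'(\lambda_j)-\boldsymbol\xi_j$ is orthogonal to $U^{\mathsf T}(Y_j-z)$. Hence
$$\langle y'(\lambda_j)-M_j,\ y(\lambda_j)-Y_j\rangle=\langle\mathbf x'(\lambda_j)-\boldsymbol\xi_j,\ \mathbf x(\lambda_j)\rangle.$$
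This is half the summed score $q_j$, so (5) holds. Finally, all the vectors involved lie in a subspace of dimension at most $n+N+2<d$. ∎

### A.5 Proof of Proposition 5.4

Identify the hyperplane with $\mathbb R^{d-1}\times\{0\}$.

**Step 1: an affine field.** Put $u_j=Y_j-y(\lambda_j)$ and $v_j=M_j-y'(\lambda_j)$. By (5), the matrix $J_j=v_jv_j^{\mathsf T}/\langle u_j,v_j\rangle$ is positive semidefinite, and $J_ju_j=v_j$.

The times are distinct, so there is a smooth positive semidefinite $\Sigma(\tau)$ on $[-1,2]$ that vanishes near $0$ and has $\Sigma(\lambda_j^2)=J_j/\lambda_j$. Define $g$ on $[0,1]$ by
$$g(\lambda^2)=y'(\lambda)-\lambda\Sigma(\lambda^2)y(\lambda).$$
It vanishes near $0$ and so extends smoothly to $[-1,2]$. The field
$$f(\lambda,x)=g(\lambda^2)+\lambda\Sigma(\lambda^2)x$$
has $y$ as a trajectory. It satisfies $f(\lambda_j,Y_j)=M_j$ for $0\le j\le N$, where we set $\lambda_0=0$ and $Y_0=M_0=0$.

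**Step 2: approximation by denoisers.** Let $\tau\in[-1,2]$ have density proportional to $e^{-A\tau^2}$. Let $V$ be an independent standard Gaussian in $\mathbb R^{d-1}$, conditioned on $|V|\le R$. With an independent fair sign and a sufficiently large $B$, set
$$\xi=g(\tau)+\Sigma(\tau)^{1/2}V,\qquad X=\Big(\xi,\ \pm\sqrt{B-4A\tau-|\xi|^2}\Big).$$
This law has compact support. By symmetry, its denoiser maps the hyperplane into itself. Since $|X|^2=B-4A\tau$, on the hyperplane we have
$$m_\lambda(x)=\frac{\int_{-1}^2e^{-A(\tau-\lambda^2)^2}\,\mathbb E[\xi e^{\lambda\langle\xi,x\rangle}\mid\tau]\,d\tau}{\int_{-1}^2e^{-A(\tau-\lambda^2)^2}\,\mathbb E[e^{\lambda\langle\xi,x\rangle}\mid\tau]\,d\tau}.$$

As $R\to\infty$, the two conditional expectations tend to $(g(\tau)+\lambda\Sigma(\tau)x)\mathcal Z$ and $\mathcal Z$, where
$$\mathcal Z=\exp\big(\lambda\langle g(\tau),x\rangle+\tfrac12\lambda^2\langle x,\Sigma(\tau)x\rangle\big).$$
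These limits are smooth in $(\tau,\lambda,x)$. As $A\to\infty$, the normalized Gaussian factor is an approximate identity at $\lambda^2\in[0,1]$, which is interior to $[-1,2]$.

Along a diagonal sequence of $(A,R)$, it follows that $m\to f$ with all derivatives, uniformly on compact subsets of $[0,1]\times\mathbb R^{d-1}$.

**Step 3: exact interpolation.** Choose smooth scalar functions $\beta_0,\dots,\beta_N$ with $\beta_j(\lambda_l^2)=\delta_{jl}$. Replace $g$ by $g+\sum_j\gamma_j\beta_j$, where $\gamma=(\gamma_0,\dots,\gamma_N)$ ranges over the unit ball of $(\mathbb R^{d-1})^{N+1}$. The convergence in Step 2 is uniform in $\gamma$. So the continuous maps
$$\gamma\longmapsto\big(m_{\lambda_j}(Y_j)-M_j\big)_{0\le j\le N}$$
converge uniformly to the identity. By Brouwer's theorem they eventually have zeros, and these zeros tend to $0$.

The resulting laws give exactly the required answers. They have mean zero, by the condition for $j=0$. Their denoisers preserve the hyperplane and still converge to $f$ on it, locally uniformly with all derivatives. By continuous dependence for ODEs, their trajectories ending at $y(1)$ converge to $y$ in $C^{p+1}[0,1]$. ∎

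## B. Limitations

Theorem 4.1 uses monotonicity of the denoiser, which a trained or guided network need not satisfy. It concerns the scheme (3), not the published FireFlow implementation. Its budget $N$ counts the evaluations of one sampling pass, and computing the preimage costs more (Proposition 4.2). The norm $\|y\|_p$ can be large for curved trajectories or a very small final noise level. We have not optimized the constants, and we report no experiments.

Theorem 5.1 is a worst-case statement in high dimension, and it places no bound on the radius of the hard distribution. It does not cover discontinuous rules, errors averaged over a random seed, or query times that reach the final level or approach an endpoint without a fixed margin. It also excludes repeated queries at exactly the same time, as in Heun's method. Whether any of these can improve the exponent $2(p+1)/3$ remains open.
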